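# From √(mw) to √m + √w: Differentially Private Item-Based Recommendation under Bounded Record Changes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An item-based recommender serves a user who owns $w$ of $d$ items by computing a list of $m$ related items for each owned item. These lists can expose other users' purchases. Zhu and Sun made them $(\epsilon,\delta)$-differentially private with error $O((\sqrt{mwL}\ln d+\sqrt{|U|\ln|U|})/\epsilon)$, where $U$ is the user set and $L=\max\{1,\ln(\epsilon/\delta)\}$. The second term is avoidable, but composing later top-$k$ methods still gives the product $mw$.

We remove this product in their privacy model, where one record changes by a vector of Euclidean norm at most the top rating $R$. For fixed $R$, $\epsilon\le1$ and every $\delta\ge0$, our error is
$$O\big((\kappa(w)+\kappa(m)\ln d)/\epsilon\big),\qquad \kappa(k)=\min\{k,\sqrt{kL}\}.$$
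We prove a matching lower bound when owned items are not candidates, $\delta\le c\epsilon/(mw)$ for a small constant $c$, $d\ge\max\{2w,m^2\}$ is large, and there are enough users. If a record may be replaced arbitrarily, the product is necessary: under the same conditions with $d\ge(mw)^2$, the optimal error is $\Theta(\kappa(mw)\ln d/\epsilon)$.

**Keywords:** Item-Based Recommendation, Differential Privacy, Top-$k$ Selection, Tracing Attack

## 1. INTRODUCTION

Many recommender systems publish, next to each item, the items most often rated together with it. A user's recommendations are assembled from the lists of the items that the user owns. One new purchase can move many lists at once, so an observer who knows part of a customer's history may learn the rest [2].

Zhu and Sun [1] protect the lists with an algorithm called DP-IR. It samples users and fills each of the $mw$ list positions with the exponential mechanism. Their accuracy theorem [1, Theorem 6] charges the privacy budget for every position.

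In this paper we show that this charge is too high. Under their neighbour relation, a change to one record moves the similarity matrix along a few rows and a few columns. Additive noise hides a changed column cheaply. Private selection hides a changed row cheaply. Our algorithm, Split-Perturbation Item-based Recommendation (SP-IR), applies the two in sequence, so their costs add.

The table gives the order of $\epsilon$ times the error, for fixed $R$ and constant success probability. The lower bounds need the conditions in the abstract, which Theorem 3 states precisely.

| | Bounded change, as in [1] | Arbitrary replacement |
|---|---|---|
| DP-IR [1] | $\sqrt{mwL}\ln d+\sqrt{\lvert U\rvert\ln\lvert U\rvert}$ | |
| Composed top-$k$ selection | $\kappa(mw)\ln d$ | $\kappa(mw)\ln d$ |
| SP-IR (Theorem 2) | $\kappa(w)+\kappa(m)\ln d$ | $\kappa(mw)\ln d$ |
| Lower bound (Theorem 3) | $\kappa(w)+\kappa(m)\ln d$ | $\kappa(mw)\ln d$ |

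For bounded changes and $L\le\min\{m,w\}$, the gain over composition is a factor of order $\min\{\sqrt w,\sqrt m\ln d\}$. For $\delta=0$ it is of order $\min\{w,m\ln d\}$. Our guarantee covers all positions of all lists simultaneously and does not depend on $|U|$.

Section 1.1 reviews earlier work and Section 2 fixes notation. Section 3 gives the algorithm with its privacy and error analyses. Section 4 proves the lower bounds, and Section 5 concludes.

### 1.1 Related Work

The closest work is [1], which takes its neighbour relation from Hardt and Roth [4]. McSherry and Mironov [3] instead add noise to the item covariance matrix. In our setting one rating can move a whole row of that matrix, so its Euclidean sensitivity is of order $\sqrt d$.

Repeated use of the exponential mechanism [5, 6] selects $k$ of $d$ items with error $O(\kappa(k)\ln d/\epsilon)$. Durfee and Rogers [7] and Qiao et al. [8] give one-shot versions. Cohen et al. [9] improve the dependence on the failure probability. Applied to $w$ lists, these methods pay for $k=mw$ selections. We know of no earlier bound for this problem that is logarithmic in $d$ and avoids the product.

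Optimal maximum error for numerical queries is achieved by Steinke and Ullman [11] under pure privacy, using a norm mechanism [10]. Under approximate privacy it is achieved by Dagan and Kur [12], Ghazi et al. [13] and Cohen et al. [9]. Our noise combines the $\ell_\infty$ weight of [11] with a softened form of the bounded-noise idea of [12]. Its $\cos^2$ profile is the classical minimiser of Fisher information on an interval. Splitting a record's contribution into separately protected summands also appears in query release [19].

Bafna and Ullman [14] and Steinke and Ullman [15] prove lower bounds for one top-$k$ list by tracing [17]. The latter obtain $\Omega(\sqrt k\ln d)$, and Jain et al. [16] extend this to several selections with a logarithmic loss. Packing gives the pure-privacy bound [10]. For numerical queries, the dependence on $\delta$ is obtained in [11, 20].

Our lower bounds use the uniform instances of [14] and the record duplication of [11]. Those arguments protect an entire record, whereas most of a record is unprotected here. We therefore encode the secret in a few ratings attached to public patterns, as reconstruction attacks do [18].

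## 2. PRELIMINARIES

Let $M\in\{0,\dots,R\}^{U\times I}$ be a rating matrix, where $0$ means unrated and $d=|I|\ge2$. Throughout, $0<\epsilon\le1$ and $0\le\delta<1$. Put
$$L=\max\{1,\ln(\epsilon/\delta)\},\qquad\kappa(k)=\min\{k,\sqrt{kL}\},$$
with $L=\infty$ when $\delta=0$. Implied constants are absolute unless stated otherwise.

### 2.1 Differential Privacy

**Definition 1 (Neighbours).** Suppose $M,M'$ differ only in row $u$. They are *Euclidean neighbours* if $\|M_u-M'_u\|_2\le R$. For an integer $s\ge1$, they are *$s$-neighbours* if $\|M_u-M'_u\|_1\le sR$.

The first relation is Definition 1 of [1]. Since ratings are integers,
$$\text{1-neighbours}\ \Rightarrow\ \text{Euclidean neighbours}\ \Rightarrow\ R\text{-neighbours}.\tag{1}$$
Taking $s=d$ allows arbitrary replacement of a record.

**Definition 2 (Privacy).** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-private for a neighbour relation if $\Pr[\mathcal A(M)\in E]\le e^\epsilon\Pr[\mathcal A(M')\in E]+\delta$ for all neighbours $M,M'$ and events $E$.

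Along a chain of $N$ neighbours this inequality holds with parameters $(N\epsilon,Ne^{N\epsilon}\delta)$. This is called group privacy.

For distributions $P,P'$, write $P\preceq P'$ if $P(E)\le e^{\epsilon/2}P'(E)+\delta/3$ for every $E$. The relation is preserved by post-processing and by mixtures.

**Lemma 1.** Let $\Lambda=\ln(dP/dP')$. Then $P\preceq P'$ if $\Lambda\le\epsilon/2$ always. The same holds if $\delta>0$ and
$$\mathbb E_P\,e^{\mu(\Lambda-\epsilon/2)}\le e^{-L},\qquad\text{where }\mu=8L/\epsilon.$$

*Proof.* We have
$$P(E)-e^{\epsilon/2}P'(E)\le\mathbb E_P(1-e^{\epsilon/2-\Lambda})_+\le\mathbb E_P(\Lambda-\epsilon/2)_+.$$
In the first case this is zero. In the second, $a_+\le e^{\mu a}/\mu$ bounds it by $\epsilon e^{-L}/8\le\delta/3$. ∎

### 2.2 Exponential Mechanism

The exponential mechanism [5] with parameter $\lambda$ picks a candidate with probability proportional to $\exp(\lambda\cdot\text{score})$. We use three standard facts.

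- If every score changes by at most $b$, each probability changes by a factor between $e^{-2\lambda b}$ and $e^{2\lambda b}$.
- With at most $d$ candidates, the chosen score is more than $a$ below the best with probability at most $de^{-\lambda a}$.
- If $|\ln(dP/dP')|\le\epsilon_0\le1$, then $\mathbb E_P\ln(dP/dP')\le\epsilon_0(e^{\epsilon_0}-1)\le2\epsilon_0^2$ [6].

## 3. PROTECTION FOR RELATED-ITEM LISTS

### 3.1 Related Lists and Their Error

The target user's history is a set $W\subseteq I$ of size $w\ge1$. As in [1], it is a fixed input to the algorithm. Let $J\subseteq I$ be a fixed set of at least $m$ candidates, for example $I$ or $I\setminus W$. The similarity of [1] is
$$S_{ij}=\frac1{R^2}\sum_{u\in U}M_{ui}M_{uj},\qquad i\in W,\ j\in J.$$
For each $i\in W$, the output contains an ordered list $(l_{i1},\dots,l_{im})$ of distinct candidates.

**Definition 3 (Error).** The error of an output is
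$$\mathrm{err}=\max_{i\in W}\ \max_{1\le a\le m}\Big(\max_{j\in J\setminus\{l_{i1},\dots,l_{i,a-1}\}}S_{ij}-S_{i,l_{ia}}\Big).$$
An algorithm is $(\alpha,\theta)$-accurate if $\Pr[\mathrm{err}>\alpha]\le\theta$ for every $M$.

This is the per-step error of [1, Definition 6], maximised over all steps.

### 3.2 Structure of the Sensitivity

Let $V\in[-1,1]^{W\times J}$. Call $V$ *column-bounded by $s$* if $\sum_j\max_i|V_{ij}|\le s$. Call it *row-bounded by $s$* if $\sum_i\max_j|V_{ij}|\le s$.

**Lemma 2 (Splitting).** For $s$-neighbours, $S'-S=V+V'$, where $V$ is column-bounded by $s$ and $V'$ is row-bounded by $s$. Also, $S'-S$ is row-bounded by $w$.

*Proof.* Let $x=M_u/R$, $x'=M'_u/R$ and $p=x'-x$. Then $\|p\|_\infty\le1$, $\|p\|_1\le s$, and
$$S'_{ij}-S_{ij}=x'_ix'_j-x_ix_j=x_ip_j+p_ix'_j.$$
Take $V_{ij}=x_ip_j$ and $V'_{ij}=p_ix'_j$. The last claim follows from $|x'_ix'_j-x_ix_j|\le1$. ∎

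### 3.3 The Recommender Algorithm

Gaussian noise would hide $V$, but its largest entry would cost an extra factor $\sqrt{\ln d}$, and it cannot give $\delta=0$. We use a different distribution. Set
$$\nu=\frac{\epsilon}{4s},\qquad\sigma=\frac{32\,\kappa(sw)}{\epsilon}.$$
If $L\ge sw$, let $\varphi\equiv0$. Otherwise let $K=\sqrt{sw/L}>1$ and $y_0=\arctan K$, and define
$$h(y)=\begin{cases}\tan y,&|y|\le y_0,\\ K\operatorname{sign}(y),&|y|>y_0,\end{cases}\qquad\varphi(y)=2\int_0^yh(a)\,da.$$
The noise for one column has density
$$F(z)\propto\exp\Big(-\sum_{i\in W}\varphi(z_i/\sigma)-\nu\|z\|_\infty\Big),\qquad z\in\mathbb R^W.\tag{2}$$

**Algorithm 1 (SP-IR).**

1. Compute $S$.
2. In *split mode*, draw the columns $Z_j$, $j\in J$, independently from $F$, and set $k=sm$. In *plain mode*, set $Z=0$ and $k=mw$.
3. For each $i\in W$, repeat $m$ times: append an unused candidate $j$ to list $i$, chosen with probability proportional to $\exp(\lambda(S_{ij}+Z_{ij}))$, where $\lambda=\epsilon/(16\kappa(k))$.
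4. Output the lists only.

Write $\mathrm{Peel}_k(S+Z)$ for the output distribution of Step 3. Plain mode is the standard composed algorithm. Final recommendations can be formed from the lists as in [1, Algorithm 4] at no further privacy cost.

### 3.4 Analysis of Privacy

We first record two properties of the noise when $L<sw$. Let $G$ be the distribution on $\mathbb R$ with density proportional to $e^{-\varphi}$.

First, $e^{-\nu\|z\|_\infty}=\int_0^\infty\nu e^{-\nu\rho}\mathbf 1[\|z\|_\infty\le\rho]\,d\rho$. Thus $F$ is a mixture over a radius $\rho$. Given $\rho$, the variables $z_i/\sigma$ are independent, each with law $G$ conditioned on $[-\rho/\sigma,\rho/\sigma]$.

Second, $0\le h'\le1+h^2$ almost everywhere, and integration by parts gives
$$2\,\mathbb E_Gh^2=\mathbb E_Gh'\le1+\mathbb E_Gh^2.$$
The function $h$ is odd and $h^2$ is nondecreasing in $|y|$. Hence every symmetric truncation of $G$ satisfies
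$$\mathbb Eh=0,\qquad\mathbb Eh^2\le1.\tag{3}$$

**Lemma 3 (Noise hides columns).** In split mode, if $V$ is column-bounded by $s$, then the laws of $Z$ and $Z+V$ satisfy $Z\preceq Z+V$.

*Proof.* Put $y_{ij}=Z_{ij}/\sigma$ and $v_{ij}=-V_{ij}/\sigma$. The norm terms of (2) contribute at most $\nu s=\epsilon/4$ to the log-likelihood ratio. Therefore
$$\Lambda\le\frac\epsilon4+\sum_{i,j}\xi_{ij},\qquad\xi_{ij}=\varphi(y_{ij}+v_{ij})-\varphi(y_{ij}).$$
If $L\ge sw$, Lemma 1 applies at once.

Otherwise, condition on all the radii, which makes the $\xi_{ij}$ independent. Consider one entry and drop its indices. Since $K/\sigma=\epsilon/(32L)$, we have $|v|\le1/(4K)$. The function $\ln(1+h^2)$ is $2K$-Lipschitz, so $h'\le2(1+h(y)^2)$ between $y$ and $y+v$. Taylor's formula gives
$$0\le\xi-2vh(y)\le2v^2(1+h(y)^2).$$
Also $|v|(1+h(y)^2)\le(1+|h(y)|)/4$, so $|\xi|\le|v|(1+5|h(y)|)/2$. By (3),
$$\mathbb E\xi\le4v^2,\qquad\mathbb E\xi^2\le9v^2.$$

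Let $\mu=8L/\epsilon\ge8$. Since $\varphi$ is $2K$-Lipschitz, $\mu|\xi|\le2\mu K/\sigma=1/2$. Using $e^a\le1+a+a^2$ for $|a|\le1$, we obtain $\mathbb Ee^{\mu\xi}\le e^{10\mu^2v^2}$.

Column-boundedness gives $\sum v_{ij}^2\le sw/\sigma^2=\epsilon^2/(1024L)$. Consequently
$$\mathbb Ee^{\mu(\Lambda-\epsilon/2)}\le\exp\Big(-2L+\frac{640}{1024}L\Big)\le e^{-L}.$$
Average over the radii and apply Lemma 1. ∎

**Lemma 4 (Selection hides rows).** If $V'$ is row-bounded by $r$ and $k=mr$, then $\mathrm{Peel}_k(A)\preceq\mathrm{Peel}_k(A+V')$ for every $A\in\mathbb R^{W\times J}$.

*Proof.* Given the earlier draws, a draw for list $i$ has log-likelihood ratio $\xi$ with $|\xi|\le\epsilon_i:=2\lambda\max_j|V'_{ij}|\le1$. Summing over all $mw$ draws gives $\sum\epsilon_i\le2\lambda k$ and $\sum\epsilon_i^2\le4\lambda^2k$.

If $k\le L$, then $\Lambda\le\epsilon/8$. Otherwise, the conditional mean of $\xi$ is at most $2\epsilon_i^2$. Hoeffding's lemma bounds the conditional mean of $e^{\mu\xi}$ by $\exp(2\mu\epsilon_i^2+\mu^2\epsilon_i^2/2)\le e^{\mu^2\epsilon_i^2}$. Since $4\mu^2\lambda^2k=L$, we get $\mathbb Ee^{\mu(\Lambda-\epsilon/2)}\le e^{-3L}$. Lemma 1 covers both cases. ∎

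**Theorem 1 (Privacy of SP-IR).** Both modes are $(\epsilon,\delta)$-private for $s$-neighbours. With $s=R$, they are $(\epsilon,\delta)$-private for Euclidean neighbours.

*Proof.* Plain mode follows from Lemmas 2 and 4 with $r=w$. In split mode, with the randomness of $Z$ included,
$$\mathrm{Peel}_k(S+Z)\preceq\mathrm{Peel}_k(S+V+Z)\preceq\mathrm{Peel}_k(S+V+V'+Z).$$
The first relation is Lemma 3 followed by post-processing. The second is Lemma 4, applied for each value of $Z$. The last distribution is the output on $M'$. Chaining gives parameters $\epsilon$ and $(1+e^{\epsilon/2})\delta/3\le\delta$. The final claim follows from (1). ∎

### 3.5 Analysis of Error

**Lemma 5 (Size of the noise).** For $z\sim F$ and $x>0$, with probability at least $1-e^{-x}$,
$$\|z\|_\infty\le\frac{96\,\kappa(sw)+16\min\{s,L\}(\ln w+x)}{\epsilon}.$$

*Proof.* If $L\ge sw$, then $\nu\|z\|_\infty$ has the Gamma distribution of shape $w$, so $\mathbb Ee^{\nu\|z\|_\infty/2}=2^w$. Markov's inequality gives the bound $8s(w+x)/\epsilon$, which suffices.

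Now let $L<sw$. On $[-y_0,y_0]$ we have $e^{-\varphi(y)}=\cos^2y$. Since $y_0\ge\pi/4$, the normalising constant of $G$ exceeds $1$. Outside this interval, $e^{-\varphi(y)}=e^{-2K(|y|-y_0)}/(1+K^2)$. As $y_0<2$, for $a\ge0$,
$$\Pr_G[|y|>2+a]\le\frac{e^{-2Ka}}{K(1+K^2)}\le\frac{e^{-2Ka}}{2K^2}.\tag{4}$$
Truncation only reduces this tail. A union bound therefore gives
$$\Pr[\|z\|_\infty>2\sigma+a]\le w\,e^{-\epsilon a/(16L)}.$$
This proves the lemma when $L\le s$.

For $s<L$, view $F$ as $w$ independent copies of $\sigma G$, reweighted by $e^{-\nu\|z\|_\infty}$. Before reweighting, (4) shows that $\|z\|_\infty\le2\sigma$ has probability at least
$$(1-1/(2K^2))^w\ge e^{-w/K^2}=e^{-L/s}\ge e^{-\nu\sigma}.$$
The mean weight is thus at least $e^{-3\nu\sigma}$. Hence $\Pr[\|z\|_\infty>3\sigma+a]\le e^{-\nu a}$. Take $a=4sx/\epsilon$. ∎

**Theorem 2 (Accuracy of SP-IR).** For every $t>0$, split mode is $(\alpha,e^{-t})$-accurate with
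$$\alpha=\frac{192\,\kappa(sw)+48\,\kappa(sm)(4\ln d+t)}{\epsilon}.$$
Plain mode is $(16\kappa(mw)(4\ln d+t)/\epsilon,\ e^{-t})$-accurate.

*Proof.* Since $m,w\le d$, we have $\ln(2mwd)\le4\ln d$. With probability at least $1-e^{-t}/2$, each of the $mw$ draws is within $(4\ln d+t)/\lambda$ of the best remaining perturbed score. This settles plain mode.

In split mode, passing to true scores adds at most $2\max_{i,j}|Z_{ij}|$. Apply Lemma 5 to every column with $x=\ln(2d)+t$, and use $\min\{s,L\}\le\kappa(sm)$. ∎

At constant confidence, the better mode has error $O(B/\epsilon)$, where
$$B=\min\{\kappa(sw)+\kappa(sm)\ln d,\ \ \kappa(mw)\ln d\}.$$

The confidence boosting of Cohen et al. also carries over. Their result [9, Theorem 3] takes an $(\epsilon',\delta')$-private algorithm with scored outputs, where $\epsilon'<1$. It makes at most $T=\lceil2/\beta\rceil$ calls and is $(3\epsilon',T\delta')$-private. With probability at least $1-\beta$ it returns one of the outputs, with score at least the median. It applies to our relations by viewing a pair of neighbours as a one-bit database.

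**Corollary 1 (High confidence).** If $\delta\le\epsilon^2$, then for each $t\ge1$ there is an $(O((B+t)/\epsilon),e^{-t})$-accurate algorithm that is $(\epsilon,\delta)$-private for $s$-neighbours.

*Proof.* We follow [9]. Let $t'=\min\{t,\ln(1/\delta)+2\}$ and $\beta=e^{-t'}/2$. Run the better mode with parameters $(\epsilon/6,\delta/(4T))$. This increases $B$ by at most a constant factor. Score its output by $-\mathrm{err}$ plus Laplace noise of scale $12/\epsilon$. Since $\mathrm{err}$ has sensitivity at most $2$, the boosted algorithm is $(\epsilon,\delta/4)$-private.

The median score is at least $-O(B/\epsilon)$. All Laplace variables have size $O(t'/\epsilon)$ except with probability $\beta$. So the error is at most some $\tau=O((B+t')/\epsilon)$ except with probability $e^{-t'}$.

If $t'<t$, replace any output of error above $\tau$ by the exact lists. This changes each output law by at most $\delta/e^2$ in total variation. The additive privacy parameter becomes at most $\delta/4+(1+e)\delta/e^2\le\delta$. ∎

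## 4. LIMITS OF PROTECTION FOR RELATED-ITEM LISTS

**Theorem 3 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $J=I\setminus W$ and $k_0=m\min\{s,w\}$. Assume
$$L\ge\max\{32,\ln(mw)\},\qquad d\ge\max\{C,2w,k_0^2\},\qquad|U|\ge(d/\epsilon)^Ce^{\min\{L,mw\}/4}.\tag{5}$$
Every $(\alpha,1/2)$-accurate algorithm that is $(\epsilon,\delta)$-private for $s$-neighbours satisfies
$$\alpha\ge\frac c\epsilon\Big(\sqrt{\min\{s,m\}}\;\kappa(w)+\kappa(k_0)\ln d\Big).$$

For $\delta>0$, the required number of users is at most $(d/\epsilon)^C\delta^{-1/4}$. The theorem is therefore compatible with $\delta\ll1/|U|$.

We prove the two terms separately. Below, to "rate" an item means to give it rating $R$. All other ratings are $0$, and unused users have empty records.

### 4.1 Inference Attack with Public Patterns

Take $n$ *slots*. Slot $a$ has a pool of $Q$ sign vectors $A_{a,1},\dots,A_{a,Q}$ and a secret index $q_a\in[Q]$. All of these are independent and uniform. The selected patterns $X_a=A_{a,q_a}$ are then independent uniform sign vectors.

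**Lemma 6 (Correlation bound).** Let $k,\eta\ge1$. Let $Y$ be a randomized function of $(A,q)$ with values in a finite set $\mathcal Y$, and let $Q\ge ke^{2\eta}\ln|\mathcal Y|$. Suppose that, for each fixed $A$, $Y$ is $(\eta,k^{-1/2})$-private under a change of one $q_a$. Suppose also that vectors $f_a(y)$ satisfy $\|f_a(y)\|_1\le k$ and $\sum_a\|f_a(y)\|_2^2\le nk$ for all $y\in\mathcal Y$. Then
$$\mathbb E\Big(\sum_a\langle f_a(Y),X_a\rangle\Big)_+\le5n\sqrt{k\eta}.$$

*Proof.* Fix $a$ and define
$$\psi(y,x)=\big(\langle f_a(y),x\rangle-\sqrt{2\eta}\,\|f_a(y)\|_2\big)_+\in[0,k].$$
For uniform $x$, integrating Hoeffding's tail bound gives $\mathbb E_x\psi(y,x)\le e^{-\eta}\|f_a(y)\|_2$. Hoeffding's lemma and the subgaussian maximal inequality give
$$\mathbb E\max_{y\in\mathcal Y}\Big[\frac1Q\sum_{v=1}^Q\psi(y,A_{a,v})-\mathbb E_x\psi(y,x)\Big]\le k\sqrt{\frac{\ln|\mathcal Y|}{2Q}}\le e^{-\eta}\sqrt k.$$

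Let $Y'$ be the output when $q_a$ is replaced by an independent copy. It has the same law as $Y$, and $q_a$ is uniform given $(A,Y')$. Privacy and the two preceding bounds yield
$$\mathbb E\psi(Y,X_a)\le e^\eta\,\mathbb E\psi(Y',X_a)+\sqrt k\le\mathbb E\|f_a(Y)\|_2+2\sqrt k.$$
Thus $\mathbb E\langle f_a(Y),X_a\rangle_+\le(\sqrt{2\eta}+1)\mathbb E\|f_a(Y)\|_2+2\sqrt k$. Sum over $a$, using $\sum_a\|f_a(Y)\|_2\le n\sqrt k$. ∎

Both applications will have $k\le mw$, $|\mathcal Y|\le(d+1)^k$ and $4\le\eta\le\min\{L,mw\}/8$. We set
$$g=\Big\lfloor\frac{\eta}{4\epsilon}\Big\rfloor\ge\frac\eta{8\epsilon},\qquad Q=\lceil k^2e^{2\eta}\ln(d+1)\rceil.$$
Changing $q_a$ will alter at most $4g$ records, each in at most $s$ ratings. Group privacy then gives parameters $\eta$ and
$$4ge^\eta\delta\le\eta e^{\eta-L}\le e^{-3L/4}\le k^{-1/2},$$
as Lemma 6 requires. Each construction uses at most $\mathrm{poly}(d/\epsilon)\,e^{2\eta}$ users, which (5) allows.

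### 4.2 Error Forced by Rows

We show $\alpha=\Omega(\kappa(k)\ln d/\epsilon)$ for $k=k_0$.

**Case $k\ge4\cdot10^4$.** Set
$$\eta=\min\Big\{\frac L8,\frac k{10^4}\Big\},\qquad\ell=\Big\lfloor\frac k{10^4\eta}\Big\rfloor,\qquad b=\Big\lfloor\frac{\ln d}{10}\Big\rfloor,\qquad n=b\ell.$$
Call $\min\{s,w\}$ items of $W$ *active*. Choose $k$ disjoint cells in $J$, each of size $\lfloor|J|/k\rfloor\ge\sqrt d/4$. Give $m$ cells to each active item $i$, and call their union $J_i$.

Patterns lie in $\{\pm1\}^J$. For each pair $(a,v)$, create $g$ users who rate the candidates on which $A_{a,v}$ is $+1$. When $v=q_a$, these users also rate all active items. For each active $i$, add $2gn$ users who rate $i$ and all of $J_i$. For active $i$ this gives
$$S_{ij}=2gn\,\mathbf 1[j\in J_i]+\frac g2(n+T_j),\qquad T_j=\sum_aX_a(j).$$

Call $j$ *good* if $T_j\ge b\sqrt\ell/2$. A sum of $\ell$ independent signs has fourth moment at most $3\ell^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt\ell/2$ with probability at least $3/32>1/11$. Split $T_j$ into $b$ such sums. Each candidate is then good independently with probability at least $11^{-b}\ge d^{-1/4}$. So every cell contains a good candidate, except with probability $ke^{-d^{1/4}/4}\le1/4$.

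Let $Y\in\{0,1\}^J$ mark those $j$ that lie both in $J_i$ and in list $i$ for some active $i$. It has at most $k$ ones. Take $f_a(Y)=Y$.

Suppose $\alpha\le gb\sqrt\ell/8$. With probability at least $1/4$, every cell contains a good candidate and $\mathrm{err}\le\alpha$. On this event a good candidate of $J_i$ is available at every step of each active list $i$. Each chosen $j$ therefore lies in $J_i$ and has $T_j\ge b\sqrt\ell/4$. Lemma 6 gives
$$\frac{kb\sqrt\ell}{16}\le5b\ell\sqrt{k\eta}.$$
This says $\ell\eta\ge k/6400$, contrary to the choice of $\ell$. Hence
$$\alpha>gb\sqrt\ell/8=\Omega(\sqrt{k\eta}\,\ln d/\epsilon)=\Omega(\kappa(k)\ln d/\epsilon).$$

**Case $k<4\cdot10^4$.** It suffices to prove $\alpha=\Omega(\ln d/\epsilon)$, which we do directly. Here let $g=\lfloor1/\epsilon\rfloor$ and $n=\lfloor\log_{64}|J|\rfloor$. Label $64^n$ candidates by strings in $[64]^n$, fix $i\in W$, and draw $q\in[64]^n$ uniformly.

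For each $(a,v)\in[n]\times[64]$, create $g$ users who rate the labelled candidates with $j_a=v$. When $v=q_a$, they also rate $i$. Then $S_{ij}$ is $g$ times the number of positions where $j$ and $q$ agree. Unlabelled candidates count as agreeing nowhere.

Let $j$ be the first item of list $i$. If $\alpha<gn/2$, accuracy gives $\Pr[j_a=q_a]\ge1/4$ for some $a$. Resampling $q_a$ changes one rating in each of at most $2g$ records. Group privacy therefore gives
$$\Pr[j_a=q_a]\le e^2/64+2ge^2\delta<1/4,$$
a contradiction.

### 4.3 Error Forced by Columns

Let $r$ be the largest power of two not exceeding $\min\{s,m\}$. We show $\alpha=\Omega(\sqrt r\,\kappa(w)/\epsilon)$. If $w<4\cdot10^5$, this follows from Section 4.2, because $\kappa(k_0)\ge\sqrt m$. Otherwise set
$$k=wr,\qquad\eta=\min\Big\{\frac L8,\frac w{10^5}\Big\},\qquad n=2r\Big\lfloor\frac w{10^5\eta}\Big\rfloor.$$
Choose disjoint sets of $r$ *special* candidates and $m$ *reference* candidates. Let $H_1,\dots,H_n\in\{\pm1\}^r$ run through the rows of an $r\times r$ Hadamard matrix equally often, with coordinates indexed by the special candidates. Then $\sum_aH_aH_a^\top=n\,\mathrm{Id}$.

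Patterns now lie in $\{\pm1\}^W$. For each $(a,v)$ and each sign $\chi$, create $g$ users who rate $\{i\in W:A_{a,v}(i)=\chi\}$. When $v=q_a$, they also rate the special candidates with $H_a(j)=\chi$. Add $gn/2$ users who rate all of $W$ and all reference candidates.

Reference candidates have score $gn/2$. Special candidates have score
$$S_{ij}=\frac g2(n+T_{ij}),\qquad T_{ij}=\sum_aX_a(i)H_a(j).$$
All other candidates have score $0$.

For special $j$, let $Y_{ij}=1$ if $j$ is in list $i$, and $Y_{ij}=-1$ otherwise. Take $f_a(Y)=YH_a$. Then
$$\|f_a(Y)\|_1\le k,\qquad\sum_a\|f_a(Y)\|_2^2=nk,\qquad\sum_a\langle f_a(Y),X_a\rangle=\sum_{i,j}Y_{ij}T_{ij}.$$

Suppose $\mathrm{err}\le\alpha$. If $T_{ij}>2\alpha/g$, then $j$ is in list $i$. Otherwise, since $r\le m$, a non-special candidate would have been chosen while $j$ was available. If $T_{ij}<-2\alpha/g$, then $j$ is not in the list, because a reference candidate is available at every step. It follows in all cases that
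$$Y_{ij}T_{ij}\ge|T_{ij}|-4\alpha/g.$$

Each $T_{ij}$ is a sum of $n$ independent signs. Its second and fourth moments, with Hölder's inequality, give $\mathbb E|T_{ij}|\ge\sqrt{n/3}$. The sums $\sum_j|T_{ij}|$ are independent over $i$, each with variance at most $r^2n$. By Chebyshev's inequality, $\sum_{i,j}|T_{ij}|\ge k\sqrt n/4$ except with probability $10/w\le1/4$.

If $\alpha\le g\sqrt n/32$, then $\sum Y_{ij}T_{ij}\ge k\sqrt n/8$ with probability at least $1/4$. Lemma 6 gives $k\sqrt n/32\le5n\sqrt{k\eta}$, that is, $n\eta\ge k/25600$. But $n\eta\le k/50000$. Hence
$$\alpha>g\sqrt n/32=\Omega(\sqrt{k\eta}/\epsilon)=\Omega(\sqrt r\,\kappa(w)/\epsilon).$$
Together with Section 4.2, this proves Theorem 3. ∎

### 4.4 Discussion on Optimality

**Corollary 2 (Optimal error).** Let $J=I\setminus W$. The least error achievable with probability $1/2$ by an $(\epsilon,\delta)$-private algorithm is as follows.

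1. For Euclidean neighbours, under (5) with $s=1$, it is $\Theta((\kappa(w)+\kappa(m)\ln d)/\epsilon)$. The constants depend only on $R$.
2. For $s$-neighbours with $s\ge w$, including arbitrary replacement, under (5), it is $\Theta(\kappa(mw)\ln d/\epsilon)$.
3. For $s$-neighbours with $s\le\min\{m,w\}$ and $L\le w$, under (5), it is $\Theta((\kappa(sw)+\kappa(sm)\ln d)/\epsilon)$.

*Proof.* For part 1, use (1). Apply Theorems 1 and 2 with $s=R$, noting $\kappa(Rk)\le R\kappa(k)$, and apply Theorem 3 with $s=1$. For part 2, use plain mode and $k_0=mw$. For part 3, use split mode, $k_0=sm$ and $\sqrt s\,\kappa(w)=\kappa(sw)$. ∎

DP-IR takes $J=I$ and discards owned items later. For $R\ge2$, our lower bounds transfer to that convention with $1+5R$ times as many users. To see this, append $5R|U|$ fixed users who give rating $1$ to the items of $W$ and rating $R$ to all others. In every list, each unowned item then beats each owned item by more than $|U|$. We may assume $\alpha\le|U|$, since error $|U|$ is trivial in the original problem. An accurate list then contains no owned item, and the score differences among unowned items are unchanged.

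## 5. CONCLUSION

In the privacy model of Zhu and Sun, with a fixed rating scale, the costs of history size and list length add: SP-IR has error $O((\kappa(w)+\kappa(m)\ln d)/\epsilon)$. Under the conditions of Theorem 3 this rate is optimal up to constants, for both pure and approximate privacy. Under the corresponding conditions, the product $mw$ is unavoidable when whole records may be replaced.

We have not determined the exact rate for all intermediate values of $s$, or for small catalogues and populations. Our results are theoretical, the constants are not optimised, and we do not treat the user-based algorithm of [1].

## 6. REFERENCES

[1] X. Zhu, Y. Sun. Differential privacy for collaborative filtering recommender algorithm. ACM, 2016. doi:10.1145/2875475.2875483.

[2] J. Calandrino, A. Kilzer, A. Narayanan, E. Felten, V. Shmatikov. "You might also like:" Privacy risks of collaborative filtering. IEEE S&P, 2011.

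[3] F. McSherry, I. Mironov. Differentially private recommender systems. KDD, 2009.

[4] M. Hardt, A. Roth. Beating randomized response on incoherent matrices. STOC, 2012.

[5] F. McSherry, K. Talwar. Mechanism design via differential privacy. FOCS, 2007.

[6] C. Dwork, G. Rothblum, S. Vadhan. Boosting and differential privacy. FOCS, 2010.

[7] D. Durfee, R. Rogers. Practical differentially private top-k selection with pay-what-you-get composition. NeurIPS, 2019.

[8] G. Qiao, W. Su, L. Zhang. Oneshot differentially private top-k selection. ICML, 2021.

[9] E. Cohen, X. Lyu, J. Nelson, T. Sarlós, U. Stemmer. Generalized private selection and testing with high confidence. ITCS, 2023. arXiv:2211.12063.

[10] M. Hardt, K. Talwar. On the geometry of differential privacy. STOC, 2010.

[11] T. Steinke, J. Ullman. Between pure and approximate differential privacy. arXiv:1501.06095.

[12] Y. Dagan, G. Kur. A bounded-noise mechanism for differential privacy. arXiv:2012.03817.

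[13] B. Ghazi, R. Kumar, P. Manurangsi. On avoiding the union bound when answering multiple differentially private queries. arXiv:2012.09116.

[14] M. Bafna, J. Ullman. The price of selection in differential privacy. COLT, 2017.

[15] T. Steinke, J. Ullman. Tight lower bounds for differentially private selection. FOCS, 2017.

[16] P. Jain, S. Raskhodnikova, S. Sivakumar, A. Smith. The price of differential privacy under continual observation. arXiv:2112.00828.

[17] C. Dwork, A. Smith, T. Steinke, J. Ullman, S. Vadhan. Robust traceability from trace amounts. FOCS, 2015.

[18] S. Kasiviswanathan, M. Rudelson, A. Smith, J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. STOC, 2010.

[19] J. Błasiok, M. Bun, A. Nikolov, T. Steinke. Towards instance-optimal private query release. arXiv:1811.03763.

[20] X. Lyu, K. Talwar. Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. arXiv:2412.14396.
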